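# A short convergence proof for the stochastic approximation expectation maximization algorithm in spatial random effects models

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu, Gu and Peterson (2007) state that their stochastic approximation expectation maximization (SAEM) recursion converges almost surely to a stable maximum likelihood estimate if it is bounded and returns infinitely often to a compact subset of the domain of attraction. We give a short, self-contained proof. We assume that the sampler is ergodic in a weighted norm, that the sampler and the integrands are continuous in the parameter in that norm, and that a second moment is bounded along the run. The proof compares the sampler with one fixed transition probability and applies one identity twice. The gain constants need not be monotone, and the Monte Carlo sample sizes may be any nonrandom sequence. We also show that moment bounds at fixed parameter values cannot by themselves replace the bound along the run, and we correct the rate in the companion theorem for the noise-free recursion.

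**Keywords** Expectation maximization · Markov chain Monte Carlo · Ordinary differential equation method · Spatial random effects models · Stochastic approximation

## 1 Introduction

Spatial random effects models describe data that are conditionally independent given a latent Markov random field. Their likelihood is an integral over all configurations of the field and can rarely be evaluated. Zhu et al. (2007) proposed to maximize it by an SAEM algorithm, in which the score and the information matrix are replaced by Markov chain Monte Carlo averages. Their main result, Theorem 2, asserts almost sure convergence. It is obtained from Gu and Kong (1998), and through them from the theory of Benveniste et al. (1990).

The difficulty is that the law of the sampler moves with the estimate. The usual treatment solves a Poisson equation at every parameter value, bounds the solutions uniformly, and proves that they are Hölder continuous in the parameter. A summation by parts then produces remainders that must be controlled through the increments of the estimates and of the gain constants. See Métivier and Priouret (1984), Benveniste et al. (1990), Andrieu et al. (2005) and Fort et al. (2016), and see Singh et al. (2026) for a recent use of the method. A second approach identifies weak limits of occupation measures (Borkar, 2006, 2026). It requires a compact state space or a separate tightness argument.

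Our proof needs neither a regularity theory for Poisson equations nor limits of measures. While the estimate is near a given point, we compare the sampler with the transition probability at that point. The resulting error is a small multiple of a weighted sum along the chain. The same inequality, applied to that sum, bounds it. This is Lemma 1, and it replaces the whole analysis of the Markov noise. A deterministic argument, Lemma 2, finishes the proof without a Lyapunov function. Beyond elementary analysis, we use only the convergence of $L^2$-bounded martingales and the Arzelà–Ascoli theorem.

Several ingredients are borrowed. Freezing the parameter and adding a gain-weighted correction are devices of the perturbed test function method (Kushner and Yin, 2003), and the correction is a form of Gordin's (1969) martingale approximation. Examining the noise only near limit points resembles the trajectory-subsequence method of Chen (2002). The last two steps of Lemma 2 are the argument of Kushner and Clark (1978). Our contribution is the self-bounding estimate in Lemma 1 and the short proof built on it.

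Two qualifications are needed. First, Zhu et al. (2007) cite their hypotheses by number from Gu and Kong (1998), whose full text was not available to us. We therefore state our conditions completely in Section 3.2 and treat both natural forms of the moment condition. With a bound along the run, the theorem holds as stated. With bounds at fixed parameter values, its conclusion holds if and only if the steps of the estimate tend to zero, and this can fail. Second, the rate printed in their Theorem 1, on the noise-free recursion, is incorrect. We prove that theorem with a corrected rate. The proof of the main theorem, in Section 3.4, does not use it.

## 2 Spatial random effects models

Let $\boldsymbol y_o$ be the observed data, $\boldsymbol b\in\mathcal B$ the latent field, and $\xi$ a parameter in an open set $\Xi\subset R^q$. In a spatial random effects model, $\boldsymbol b$ has a Gibbs distribution, and given $\boldsymbol b$ the responses follow exponential family distributions. Write $l_c(\xi;\boldsymbol b,\boldsymbol y_o)$ for the complete-data log-likelihood and $\nu_\xi$ for the conditional law of $\boldsymbol b$ given $\boldsymbol y_o$. For a fixed $t\in[0,1]$, put

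$$S(\xi,\boldsymbol b)=\partial_\xi l_c,\qquad G_t(\xi,\boldsymbol b)=-\partial_\xi^2 l_c-tS(\xi,\boldsymbol b)S(\xi,\boldsymbol b)^T,$$

$$H(\xi)=\nu_\xi S(\xi,\cdot),\qquad G_t(\xi)=\nu_\xi G_t(\xi,\cdot),$$

where $\nu g=\int g\,d\nu$. Then $H$ is the observed-data score, and the maximum likelihood estimate $\hat\xi$ satisfies $H(\hat\xi)=0$. Zhu et al. (2007) print $\hat\xi$ in the conditioning that defines $G_t(\xi)$. We read it as $\xi$, the value at which the algorithm samples.

## 3 SAEM algorithm

### 3.1 Basic steps of the algorithm

Let $\Pi_\xi$ be a transition probability on $\mathcal B$ with invariant law $\nu_\xi$. Fix initial values, nonrandom integers $N_k\ge1$, and nonrandom gain constants satisfying

$$0\le\gamma_k\le1,\qquad \sum_k\gamma_k=\infty,\qquad \sum_k\gamma_k^2<\infty. \tag{1}$$

Put $T_k=\gamma_1+\dots+\gamma_k$ and $n_k=N_1+\dots+N_k$, with $T_0=n_0=0$. Iteration $k$ continues the chain for $N_k$ steps of $\Pi_{\xi^{k-1}}$. We list all the simulated fields in one sequence $X_0,X_1,\dots$, and set

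$$w_i=\gamma_k/N_k,\qquad \zeta_i=\xi^{k-1}\qquad(n_{k-1}<i\le n_k).$$

Thus $\sum w_i^2<\infty$, and given the history $\mathcal F_{i-1}$, the draw $X_i$ has law $\Pi_{\zeta_i}(X_{i-1},\cdot)$. Recursion (22) of Zhu et al. (2007) is

$$\begin{aligned}
\xi^k&=\xi^{k-1}+\sum_{n_{k-1}<i\le n_k}w_i\,[\Gamma^k]^{-1}S(\xi^{k-1},X_i),\\
\Gamma^k&=\Gamma^{k-1}+\sum_{n_{k-1}<i\le n_k}w_i\,[G_t(\xi^k,X_i)-\Gamma^{k-1}].
\end{aligned}\tag{2}$$

We take the recursion to be well defined: $\theta^k=(\xi^k,\Gamma^k)$ is $\mathcal F_{n_k}$-measurable and belongs to $O=\{(\xi,\Gamma):\xi\in\Xi,\ \det\Gamma\ne0\}$. All arguments apply equally to the explicit version, which has $G_t(\xi^{k-1},X_i)$ in the second line. We call $\{\theta^k\}$ *bounded* if $\{\Gamma^k\}$ is bounded and $\{\xi^k\}$ lies in a compact subset of $\Xi$. The bounds may be random, and the inverses $[\Gamma^k]^{-1}$ need not be bounded.

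The associated differential equation on $O$ is

$$\dot y=f(y),\qquad f(\xi,\Gamma)=\big(\Gamma^{-1}H(\xi),\ G_t(\xi)-\Gamma\big). \tag{3}$$

The *domain of attraction* $D$ of $\hat\theta=(\hat\xi,G_t(\hat\xi))$ consists of the points $z\in O$ from which (3) has a unique solution $y_z$, defined for all positive times and tending to $\hat\theta$. We call $\hat\theta$ a *stability point* if it is asymptotically stable. That is, $D$ is a neighborhood of $\hat\theta$, and solutions that start sufficiently near $\hat\theta$ remain within any prescribed distance of it.

### 3.2 Conditions

Fix a measurable function $V:\mathcal B\to[1,\infty)$. Write $\|g\|_V=\sup|g|/V$, and use the same symbol for the induced operator norm.

**(A1)** For each $\xi$, both $\nu_\xi V$ and $\|\Pi_\xi\|_V$ are finite, and $\|\Pi_\xi^j-\nu_\xi\|_V\to0$ as $j\to\infty$.

**(A2)** The map $\xi\mapsto\Pi_\xi$ is continuous in $\|\cdot\|_V$.

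**(A3)** The entries of $S(\xi,\cdot)$ and $G_t(\xi,\cdot)$ have finite norm $\|\cdot\|_V$ and are continuous in $\xi$ in that norm.

**(A4)** For each compact $Q\subset\Xi$, $\ \sup_iE[V(X_i)^2\,\mathbf 1(\zeta_1,\dots,\zeta_i\in Q)]<\infty$.

As we recall them, conditions (C.1)–(C.7) of Gu and Kong (1998) consist of the requirements on the gains and the following, expressed with weights $1+|\boldsymbol b|^a$ of large order: a moment bound, convergence of the chain, Lipschitz continuity of the sampler in the parameter and the state, and growth and Hölder bounds for the integrands. Conditions (A1)–(A3) weaken the last three of these. Condition (A4) is the moment bound in the form used by Benveniste et al. (1990, Part II), on whose theory the original result rests. Section 3.5 treats the form with a fixed parameter.

We record three consequences. First, $\Pi_\xi^j-\nu_\xi=(\Pi_\xi-\nu_\xi)^j$ for $j\ge1$. Hence (A1) gives constants $C$ and $\rho\in(0,1)$, depending on $\xi$, such that

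$$\|\Pi_\xi^j-\nu_\xi\|_V\le C\rho^{2j}\qquad(j\ge0). \tag{4}$$

Second, $f$ is continuous. Indeed, for $|g|\le V$ and $\xi'\to\xi$,

$$\nu_{\xi'}g-\nu_\xi g=\nu_{\xi'}(\Pi_{\xi'}-\Pi_\xi)\sum_{j\ge0}(\Pi_\xi^jg-\nu_\xi g)=o(1)\,\nu_{\xi'}V.$$

Taking $g=V$ shows that $\nu_{\xi'}V$ stays bounded. Thus $\nu_{\xi'}g\to\nu_\xi g$, and (A3) gives the claim.

Third, if $\{\theta^k\}$ is almost surely bounded, then (A4) implies the following property, which is all that we use of it.

**(L)** There are countably many sequences of events $\Omega_i\in\mathcal F_{i-1}$, each with $\sup_iE[V(X_i)^2\mathbf 1_{\Omega_i}]<\infty$, such that almost every outcome belongs to $\bigcap_i\Omega_i$ for at least one of the sequences.

To see this, take $\Omega_i=\{\zeta_1,\dots,\zeta_i\in Q\}$ and let $Q$ run through a compact exhaustion of $\Xi$.

### 3.3 Convergence of the noise-free recursion

With exact expectations, the algorithm considered by Zhu et al. (2007, Eq. (23)) is

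$$\bar\Gamma^k=\bar\Gamma^{k-1}+\gamma_k[G_t(\bar\xi^{k-1})-\bar\Gamma^{k-1}],\qquad \bar\xi^k=\bar\xi^{k-1}+\gamma_k[\bar\Gamma^k]^{-1}H(\bar\xi^{k-1}). \tag{5}$$

The next result is their Theorem 1 with a corrected rate (see Section 4.2). Its proof is the standard perturbation estimate for Newton's method (Ortega, 1990). Here $\|\cdot\|$ denotes any norm on $R^q$ and its operator norm.

**Theorem 1.** *Let $0\le\gamma_k\le1$. Suppose that $\partial_\xi H$ and $G_t$ are Lipschitz, with constants $c_\eta$ and $c_d$, on the ball $\|\xi-\hat\xi\|\le c_a$, and that this ball contains $\bar\xi^0$. Put $\hat G=G_t(\hat\xi)$, and assume that*

$$\|\bar\Gamma^0-\hat G\|\le c_ac_d,\qquad \sup_k\|[\bar\Gamma^k]^{-1}\|\le c_b,\qquad \|I+\hat G^{-1}\partial_\xi H(\hat\xi)\|\le1-\lambda,$$

*where $0<\lambda\le1$. If $\delta=\lambda-(2-\lambda)c_ac_bc_d-c_ac_bc_\eta/2>0$, then for all $k\ge0$,*

$$\|\bar\xi^k-\hat\xi\|\le e^{-\delta T_k}\|\bar\xi^0-\hat\xi\|,\qquad \|\bar\Gamma^k-\hat G\|\le e^{-\delta T_k/2}c_0,$$

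*where $c_0=\|\bar\Gamma^0-\hat G\|+2c_d\|\bar\xi^0-\hat\xi\|$.*

*Proof.* Put $e_k=\bar\xi^k-\hat\xi$ and $\Delta_k=\bar\Gamma^k-\hat G$. We prove both bounds, together with $\|\Delta_k\|\le c_ac_d$, by induction. By (5),

$$\|\Delta_k\|\le(1-\gamma_k)\|\Delta_{k-1}\|+\gamma_kc_d\|e_{k-1}\|.$$

The right side is at most $c_ac_d$. It is also at most $(1-\gamma_k/2)e^{-\delta T_{k-1}/2}c_0\le e^{-\delta T_k/2}c_0$, since $\delta\le1$.

Let $J=\partial_\xi H(\hat\xi)$ and $A=I+\hat G^{-1}J$. The matrix

$$I+[\bar\Gamma^k]^{-1}J=A+[\bar\Gamma^k]^{-1}\Delta_k(I-A)$$

has norm at most $1-\lambda+(2-\lambda)c_ac_bc_d$. Since $\|H(\bar\xi^{k-1})-Je_{k-1}\|\le c_ac_\eta\|e_{k-1}\|/2$, recursion (5) gives $\|e_k\|\le(1-\delta\gamma_k)\|e_{k-1}\|$. This completes the induction. ∎

### 3.4 Convergence of the SAEM algorithm

The first lemma averages the noise while the parameter stays near one point.

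**Lemma 1.** *Assume (1), (A1), (A2) and (L). Fix $\xi^*\in\Xi$, a function $g$ with $\|g\|_V<\infty$, and $\varepsilon>0$. There is a nonrandom neighborhood $U$ of $\xi^*$ such that, almost surely,*

$$\Big|\sum_{n<i\le m}w_i\,[g(X_i)-\nu_{\xi^*}g]\Big|\le\varepsilon\sum_{n<i\le m}w_i+o(1)$$

*as $n\to\infty$, uniformly over all $m>n$ for which $\zeta_{n+1},\dots,\zeta_m\in U$.*

*Proof.* Write $P=\Pi_{\xi^*}$ and $\nu=\nu_{\xi^*}$, and take $C,\rho$ from (4). We may assume that $|g|\le V$. The smoothed weights $\bar w_i=\sum_{j\ge0}\rho^jw_{i+j}$ are square summable by Minkowski's inequality. From $\bar w_i=w_i+\rho\bar w_{i+1}$ we obtain

$$w_i\le\bar w_i,\qquad \bar w_{i+j}\le\rho^{-j}\bar w_i,\qquad (1-\rho)\sum_{n<i\le m}\bar w_i=\sum_{n<i\le m}w_i+o(1). \tag{6}$$

Let $(a_i)$ be either $(w_i)$ or $(\bar w_i)$, and define

$$u_i=\sum_{j\ge0}a_{i+j}(P^jg-\nu g),\qquad d_i=u_i(X_i)-\Pi_{\zeta_i}u_i(X_{i-1}).$$

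The terms with $j\ge1$ in $u_i$ sum to $Pu_{i+1}$. By (4) and (6), both $|u_i|$ and $|Pu_{i+1}|$ are therefore at most $C_1\bar w_iV$, where $C_1=C/(1-\rho)$. Evaluating $a_i(g-\nu g)=u_i-Pu_{i+1}$ at $X_i$ and summing gives

$$\begin{aligned}
\sum_{n<i\le m}a_i[g(X_i)-\nu g]={}&u_{n+1}(X_{n+1})-Pu_{m+1}(X_m)+\sum_{i=n+2}^{m}d_i\\
&+\sum_{i=n+2}^{m}(\Pi_{\zeta_i}-P)u_i(X_{i-1}).
\end{aligned}\tag{7}$$

For each sequence of events in (L), the series $\sum\bar w_i^2V(X_i)^2\mathbf 1_{\Omega_i}$ has finite expectation, so $\sum d_i\mathbf 1_{\Omega_i}$ is an $L^2$-bounded martingale. Hence, almost surely, $\bar w_iV(X_i)\to0$ and $\sum d_i$ converges. The first three terms on the right of (7) are thus $o(1)$, uniformly in $m$.

For $0<\eta\le1/2$, let $U=\{\xi:\|\Pi_\xi-P\|_V<\eta\rho/C_1\}$. If $\zeta_{n+1},\dots,\zeta_m\in U$, then (7) and $\rho\bar w_i\le\bar w_{i-1}$ yield

$$\Big|\sum_{n<i\le m}a_i[g(X_i)-\nu g]\Big|\le\eta\sum_{n<i\le m}\bar w_iV(X_i)+o(1). \tag{8}$$

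We use (8) twice. First take $a_i=\bar w_i$, with $V$ in place of $g$. The sum on the right can then be absorbed on the left, giving

$$\sum_{n<i\le m}\bar w_iV(X_i)\le2\,\nu V\sum_{n<i\le m}\bar w_i+o(1)=\frac{2\,\nu V}{1-\rho}\sum_{n<i\le m}w_i+o(1).$$

Now take $a_i=w_i$ and the given $g$, insert this bound, and choose $\eta\le\varepsilon(1-\rho)/(2\nu V)$. ∎

The second lemma shows that such local estimates suffice. From now on, $|\cdot|$ denotes the largest absolute entry.

**Lemma 2.** *Let $f$ be continuous on $O$, and let $\hat\theta$ be a stability point of (3). For a continuous path $\theta(s)$, $s\ge0$, put*

$$R(s,s')=\theta(s')-\theta(s)-\int_s^{s'}f(\theta(v))\,dv$$

*whenever $\theta([s,s'])\subset O$. Suppose that, for every $\varepsilon>0$, the set $O$ is a union of open balls $B$, each of which satisfies*

$$|R(s,s')|\le\varepsilon(s'-s)+o(1) \tag{9}$$

*as $s\to\infty$, uniformly over $s'\ge s$ with $\theta([s,s'])\subset B$. If the path has a limit point in $D$ as $s\to\infty$, then $\theta(s)\to\hat\theta$.*

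*Proof. Step 1.* Fix a compact $K\subset O$ and $T>0$. We show that $R(s,s')\to0$ as $s\to\infty$, uniformly over intervals of length at most $T$ on which the path lies in $K$.

Given $\varepsilon<1$, choose finitely many of the balls, and $r>0$, so that every closed ball of radius $r$ centered in $K$ lies in one of them. Put $M=\max_K|f|$ and $h=r/(2M+2)$. On a sufficiently late interval of length at most $h$ spent in $K$, the path cannot reach distance $r$ from its starting point. At the first time it did so, (9) would give

$$r\le(M+\varepsilon)h+o(1)\le r/2+o(1).$$

Thus (9) applies to all such intervals. Adding at most $\lceil T/h\rceil$ of them gives $|R(s,s')|\le\varepsilon T+o(1)$, and $\varepsilon$ is arbitrary.

*Step 2.* If $s_j\to\infty$ and $\theta(s_j)\to z\in D$, then $\theta(s_j+\cdot)\to y_z$ uniformly on each $[0,T]$.

Take any $\kappa>0$ so small that the closed $\kappa$-neighborhood $K$ of $y_z([0,T])$ lies in $O$. Suppose that, for infinitely many $j$, the distance $|\theta(s_j+v)-y_z(v)|$ first reaches $\kappa$ at a time $\sigma_j\le T$. By Step 1, uniformly for $v\le T$,

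$$\theta(s_j+v\wedge\sigma_j)=z+\int_0^{v\wedge\sigma_j}f(\theta(s_j+u))\,du+o(1).$$

The integrals have a common Lipschitz constant. By the Arzelà–Ascoli theorem, along a subsequence these stopped paths converge uniformly and $\sigma_j\to\sigma$. The limit solves (3) on $[0,\sigma]$, starts at $z$, and differs from $y_z$ by $\kappa$ at time $\sigma$. This contradicts uniqueness.

*Step 3.* Let $z\in D$ be a limit point of the path. By Step 2, so is every $y_z(v)$, and hence so is $\hat\theta$.

Suppose that $|\theta(s)-\hat\theta|>2\kappa$ at arbitrarily late times, for some $\kappa>0$. Choose $0<r<\kappa$ such that the closed ball of radius $r$ about $\hat\theta$ lies in $D$ and solutions starting in it remain within $\kappa$ of $\hat\theta$. Taking last exits from this ball, we find intervals $[s_j,s_j']$, with $s_j\to\infty$, on which $|\theta-\hat\theta|$ starts at $r$, never falls below $r$, and ends above $2\kappa$.

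Along a subsequence, $\theta(s_j)$ tends to a point $z'$ of the ball. Choose $T$ with $|y_{z'}(T)-\hat\theta|<r$. By Step 2, for large $j$ the path stays within $2\kappa$ of $\hat\theta$ on $[s_j,s_j+T]$, so $s_j+T<s_j'$. But Step 2 also gives $|\theta(s_j+T)-\hat\theta|<r$, a contradiction. ∎

**Theorem 2** (Convergence of the SAEM algorithm). *Assume (1) and (A1)–(A4), and let $(\hat\xi,G_t(\hat\xi))$ be a stability point of (3). Suppose that, almost surely, the sequence (2) is bounded and belongs infinitely often to a compact subset of $D$. Then*

$$\xi^k\to\hat\xi\quad\text{and}\quad\Gamma^k\to G_t(\hat\xi)\qquad\text{almost surely.}$$

*Proof.* Let $\theta(\cdot)$ be the piecewise linear path with $\theta(T_k)=\theta^k$. It has a limit point in $D$, so we need only verify the covering hypothesis of Lemma 2.

We first bound single steps. Put $Y_k=\sum_{n_{k-1}<i\le n_k}w_iV(X_i)$. The Cauchy–Schwarz inequality gives $Y_k^2\le\gamma_k\sum_{n_{k-1}<i\le n_k}w_iV(X_i)^2$, so (1) and (L) imply that $\sum Y_k^2<\infty$ almost surely. By boundedness and (A3), $\Gamma^k-\Gamma^{k-1}=O(Y_k)\to0$. Along segments $[\theta^{k-1},\theta^k]$ that meet a given compact subset of $O$, the inverses $[\Gamma^k]^{-1}$ are therefore eventually bounded, and $\xi^k-\xi^{k-1}=O(Y_k)$ as well. Thus the lengths of these segments tend to zero.

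Next, write (2) as

$$\theta^k-\theta^{k-1}=\sum_{n_{k-1}<i\le n_k}w_iF(\theta^{k-1},\theta^k,X_i),$$

where $F(\theta,\theta',x)=\big([\Gamma']^{-1}S(\xi,x),\ G_t(\xi',x)-\Gamma\big)$. Fix $z=(\xi^*,\Gamma^*)\in O$ and $\varepsilon\in(0,1)$. Put $g=F(z,z,\cdot)$, so that $\nu_{\xi^*}g=f(z)$. Choose a nonrandom open ball $B$ about $z$, with closure in $O$, such that

$$|F(\theta,\theta',\cdot)-g|\le\varepsilon V,\qquad |f(\theta)-f(z)|\le\varepsilon\qquad(\theta,\theta'\in B).$$

Shrink $B$ so that its $\xi$-projection lies in the neighborhoods that Lemma 1 provides for $V$ and for the entries of $g$. Almost surely, whenever $\theta^k,\dots,\theta^l\in B$,

$$\begin{aligned}
|R(T_k,T_l)|&\le\Big|\sum_{n_k<i\le n_l}w_i[g(X_i)-f(z)]\Big|+\varepsilon\sum_{n_k<i\le n_l}w_iV(X_i)+\varepsilon(T_l-T_k)\\
&\le\varepsilon(3+\nu_{\xi^*}V)(T_l-T_k)+o(1).
\end{aligned}$$

A general interval spent in $B$ has in addition at most two partial segments, and these contribute $o(1)$ to $R$.

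Since $\varepsilon$ was arbitrary, for each integer $j\ge1$ every $z\in O$ has a nonrandom ball on which (9) holds almost surely with tolerance $1/j$. For each $j$, countably many of these balls cover $O$. The hypothesis of Lemma 2 therefore holds outside a single null set. ∎

### 3.5 Moment bounds at fixed parameter values

One may prefer to impose conditions only on the samplers $\Pi_\xi$, each run with $\xi$ held fixed. The exact statement is then as follows.

**Proposition 1.** *In Theorem 2, replace (A4) by the assumption that (A1) and (A2) also hold for the weight $W=V^2$. Then the conclusion holds if and only if $\xi^k-\xi^{k-1}\to0$ almost surely.*

*Proof.* Necessity is clear. For sufficiency we verify (L), using the familiar passage from a multistep drift inequality to a one-step inequality (Meyn and Tweedie, 1993).

Fix a compact $Q\subset\Xi$. By (A1) and (A2), each point has a neighborhood on which $\Pi_\xi^rW\le W/4+c$ for some $r$ and $c$. Taking a finite cover and a common multiple of the values of $r$, we obtain one such inequality on all of $Q$. The functions $W_\xi=\sum_{j=0}^{r-1}\Pi_\xi^jW$ then satisfy, on $Q$,

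$$W\le W_\xi\le C_2W,\qquad \Pi_\xi W_\xi\le W_\xi-3W/4+c.$$

By uniform continuity, there is $\kappa>0$ such that $W_{\xi'}\le W_\xi+W/4$ whenever $\xi,\xi'\in Q$ and $|\xi-\xi'|\le\kappa$. For such pairs,

$$\Pi_{\xi'}W_{\xi'}\le\Big(1-\frac1{2C_2}\Big)W_\xi+c.$$

For $m\ge1$, let $\Omega_i$ be the event that $\zeta_1,\dots,\zeta_i\in Q$ and $|\zeta_j-\zeta_{j-1}|\le\kappa$ for $m<j\le i$. The numbers $x_i=E[W_{\zeta_i}(X_i)\mathbf 1_{\Omega_i}]$ are finite, because $\sup_Q\|\Pi_\xi\|_W<\infty$. For $i>m$ they satisfy $x_i\le(1-1/(2C_2))x_{i-1}+c$, so they are bounded. Letting $m$ vary and $Q$ run through a compact exhaustion gives (L). ∎

Section 4.3 shows that the condition on the steps is not automatic.

## 4 Examples

### 4.1 Noisy Ising and segmentation models

In these models $\mathcal B$ is finite and $l_c$ is smooth in $\xi$. With $V=1$, conditions (A3) and (A4) are immediate. Conditions (A1) and (A2) hold for any sampler that is irreducible and aperiodic at each $\xi$ and whose transition probabilities are continuous in $\xi$.

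### 4.2 The rate of the noise-free recursion

Zhu et al. (2007) state the bounds of Theorem 1 with the rate

$$\delta'=1-c_ac_bc_d+(1-\lambda)(1-c_ac_bc_d)^{-1}.$$

On $[-1,1]$, take $H(\xi)=-\xi-\xi^2/20$ and $G_t(\xi)=1+\xi/10$, with $\hat\xi=0$, $\bar\xi^0=-1$ and $\bar\Gamma^0=11/10$. By induction, $|\bar\xi^k|\le1$ and $9/10\le\bar\Gamma^k\le11/10$. All their hypotheses hold with $c_a=\lambda=1$, $c_d=c_\eta=1/10$ and $c_b=10/9$. This gives $\delta'=8/9$, whichever sign is attached to the last term. However,

$$|\bar\xi^1|=1-\tfrac{19}{22}\gamma_1+O(\gamma_1^2)>e^{-8\gamma_1/9}$$

for small $\gamma_1>0$. The printed bound therefore fails. Theorem 1 gives the rate $\delta=5/6$ here.

### 4.3 A bounded run that does not converge

Let the latent variable take the values $b=(-1)^nn$, $n\ge0$, which we label by $n$. Give $n=0$ prior mass $1-\varepsilon$, and distribute mass $\varepsilon$ over $n\ge1$ in proportion to $e^{-n}$. Put $a_n=(-1)^n\pi/2$. We observe a Poisson count $y_o=0$ with conditional mean

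$$1+n(1-\cos\xi)+(\xi-a_n)^2/2,\qquad \xi\in R.$$

For $t=0$,

$$S(\xi,n)=-n\sin\xi-(\xi-a_n),\qquad G_0(\xi,n)=1+n\cos\xi.$$

As $\varepsilon\to0$, the likelihood tends uniformly to a multiple of $\exp\{-(\xi-\pi/2)^2/2\}$, so $\hat\xi\to\pi/2$. Also, $\partial_\xi H\to-1$ and $G_0\to1$ uniformly on $|\xi-\pi/2|\le1$. Fix a small $\varepsilon$. Along any solution of (3) that starts in this interval with $\Gamma>0$, the coordinate $\Gamma$ stays between positive constants and $|\xi-\hat\xi|$ decreases exponentially. Hence $\hat\theta$ is a stability point and $(\pi/2,1)\in D$.

To define the sampler, put $p_n=(1-2|\xi-a_{n+1}|)_+$ for $n\ge1$. When $p_n>0$,

$$\nu_\xi(n+1)/\nu_\xi(n)=\exp(\cos\xi-2+\pi|\xi|)>2.$$

Move from $n$ to $n+1$ with probability $p_n$, and from $n+1$ to $n$ with probability $p_n\nu_\xi(n)/\nu_\xi(n+1)$. Since $p_np_{n+1}=0$, these moves take place within disjoint pairs. With the remaining probability $r_\xi(n)$, draw a fresh state from the law proportional to $r_\xi\nu_\xi$. This sampler is reversible with respect to $\nu_\xi$.

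For fixed $\xi$, a fresh draw occurs within two steps with probability at least $1/2$, so $\Pi_\xi^2(n,\{0\})\ge\nu_\xi(0)^2/2$. Doeblin's coupling argument gives geometric convergence in total variation, uniformly in $n$. The upper state of a pair carries at least $2/3$ of its mass and has $r_\xi\ge1/2$, so the law of a fresh draw is at most $3\nu_\xi$. Thus, for every weight $V=1+|b|^a$ with $a>0$,

$$\sup_j\Pi_\xi^jV(n)\le V(n+1)+3\nu_\xi V.$$

The Cauchy–Schwarz inequality now gives (A1) for all these weights, locally uniformly in $\xi$. The move probabilities depend on $n\ge2$ only through the sign of $b$, and $\nu_\xi$ has exponential tails. Hence (A2) holds with a local Lipschitz bound. For $a\ge2$, the same is true of (A3), and of its analogue for $S^2$.

Finally, take $N_k=1$ and $\gamma_k=\pi/(k+3)$, and start from $n=3$, $\xi^0=\pi/2$, $\Gamma^0=1$. If $\xi^{k-1}=a_{k+3}$ and the current state is $k+2$, the sampler moves to $k+3$ with probability one. Recursion (2), in either its implicit or its explicit form, is then satisfied by

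$$\Gamma^k=1,\qquad \xi^k=a_{k+3}-(-1)^{k+3}\pi=a_{k+4}.$$

This run is bounded and returns to $(\pi/2,1)\in D$ at every second iteration, but it does not converge. Moment bounds of all orders at fixed parameter values therefore cannot replace (A4).

## 5 Discussion

The proof of Theorem 2 never compares Poisson solutions at two parameter values, and so it needs no modulus of continuity. Nor does it take differences of gain constants. For this reason the gains need not be monotone, and varying sample sizes can be handled by numbering the draws consecutively.

Like the original theorem, ours assumes boundedness and recurrence, and it concerns recursion (2), in which the derivatives of the normalizing factor are available. It gives no rate for the stochastic recursion and does not address the data-dependent switching and stopping rules of the two-stage procedure. Verifying boundedness and recurrence for particular spatial models remains a separate problem.
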